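\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remm}{Remark}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\star$\end{remm}}
\newenvironment{proof}{\par{\em Proof. }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Price of Robustness Guarantees in\\ Reduced-Order Neural Network Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often replaced by smaller ones before deployment, and it has been proposed to synthesize the smaller network together with a semi-definite certificate of its worst-case error. This paper determines how many neurons that certificate costs. A ReLU network with $d$ bounded inputs, one hidden layer and unit path norm can always be reduced to $O(d/\varepsilon^2)$ neurons with worst-case error $\varepsilon$. It is shown that, if the error must be certified by quadratic constraints, the number of neurons needed in the worst case is $\exp(\Theta(\varepsilon^{-2}\ln(2\varepsilon^2d)))$ for all small $\varepsilon\ge d^{-1/2}$. At the end of this range, the gap is between $d^2$ and $e^{\Theta(d)}$. The lower bound applies to the global optimum of the non-convex synthesis problem over all reduced-order networks, deep or implicit, with arbitrary real weights. The upper bound is attained in closed form. Stronger certificates do not remove the cost: sum-of-squares certificates of any degree up to $d^{1/4}$ still require $d^{\Omega(\varepsilon^{-2/3})}$ neurons for all small $\varepsilon\ge d^{-3/20}$. No complexity-theoretic assumption is used.
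\end{abstract}

\section{Introduction}

A neural network that is to run on an embedded device usually has to be made smaller first. If the device is part of a safety-critical system, agreement with the original network on test data is not enough. What is wanted is a bound on the error over the whole input set, together with a proof of that bound which can be checked.

Two lines of work address this need. The first shows that small approximants \emph{exist}. Randomly sampling the neurons of a shallow network gives a uniform approximation whose size does not depend on the original width \cite{barron,yukich}, and width-independent bounds continue to be sharpened and extended \cite{reis,wang}. A sampled network is accurate with high probability, but it comes with no proof that the particular sample is good. The second line \emph{certifies} the error, using the quadratic constraints and semi-definite programmes (SDPs) developed for verification \cite{raghunathan,fazlyab}. Pruned and quantised networks were treated in this way in \cite{li}. Drummond, Turner and Duncan \cite{dtd} then turned the analysis into a synthesis problem, in the spirit of model reduction for linear systems \cite{glover}. They search jointly for a reduced-order network, possibly an implicit one, and for the multipliers that certify it. This gives a bilinear matrix inequality (BMI), which they restrict to a convex problem. Among the questions they leave open are how the conservatism of the bounds can be reduced and how the BMI should be convexified.

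Behind both questions lies a more basic one: if a network can be reduced, can it be reduced \emph{certifiably}, at a comparable size? Known looseness results for SDP verifiers, such as \cite{zhang}, do not answer this, because they concern a given network. In synthesis, the reduced-order network may be designed to make the proof easy, and its neurons act as auxiliary variables in that proof. For the same reason, degree lower bounds for sum-of-squares proofs \cite{grigoriev,schoenebeck} do not apply directly. Nor do size lower bounds for general linear and semi-definite relaxations \cite{lrs,bcr,openai,kotharilin,indep}, where one relaxation is fixed for a whole family of problems.

\subsubsection*{Contribution}
This paper answers the question in the negative and quantifies the gap, as summarised in Table \ref{tab}.
\begin{enumerate}
\item For every bias-free hidden layer with well-separated neuron directions, the error certified by quadratic constraints is bounded below by a tail sum of the neuron sizes, whatever the reduced-order architecture (Theorem \ref{thm:tail}). In particular, a random layer with neurons of equal size cannot be certifiably reduced by more than a logarithmic factor at a small fixed error.
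\item The worst-case order required by the BMI of \cite{dtd} is determined up to a constant factor in the exponent, and a solution attaining it is given in closed form (Theorem \ref{thm:qc}).
\item Sum-of-squares certificates of higher degree provably do better. However, the order they require is still not polynomial in $d$ and $1/\varepsilon$, even when the SDP has stretched-exponential size (Theorem \ref{thm:sos}).
\end{enumerate}
The conservatism therefore cannot be removed by solving the BMI exactly, by changing the architecture, or by using polynomial multipliers of tractable degree. The sources of the techniques, and the limits of the results, are set out in Appendix 6.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Certificate & Neurons needed for error $\varepsilon$ & Result\\ \hline
None & $O(d/\varepsilon^2)$ & known, Proposition \ref{prop:true}\\
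Quadratic constraints & $d^{\Theta(1/\varepsilon^2)}$ & Theorem \ref{thm:qc}\\
Sum of squares, degree $C/\varepsilon\le D\le d^{1/4}$ & between $d^{\Omega(1/\varepsilon^{2/3})}$ and $d^{O(1/\varepsilon)}$ & Theorem \ref{thm:sos}\\ \hline
\end{tabular}
\caption{Worst-case reduced order for unit path norm and $d^{-3/20}\le\varepsilon\le\varepsilon_0$.}
\label{tab}
\end{table}

\subsection{Notation}
The input dimension is $d$, the input set is $\mathcal X=[-1,1]^d$ and its vertex set is $\cQ=\{\pm1\}^d$. The set $\{1,\dots,n\}$ is written $[n]$. The Frobenius norm is $\|\cdot\|_F$ and $\preceq$ is the positive semi-definite order. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

\subsection{Neural networks}
The activation function is the ReLU, $\phi(t)=\max\{t,0\}$, applied element-wise. All networks have a scalar output. The \emph{order} of a network is its total number of neurons, written $N$ for the full-order network and $M\ge1$ for the reduced-order one.

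\section{Problem statement}

The full-order network has one hidden layer,
\begin{equation}\label{full}
f(x)=\sum_{i=1}^N a_iy_i,\qquad y_i=\phi(\xi_i),\qquad \xi_i=w_i^Tx+b_i=\bar w_i^T\bar x,
\end{equation}
where $\bar x=(1,x)$ and $\bar w_i=(b_i,w_i)\neq0$. Let $\mathcal N_d$ be the class of such networks, of any order, with $\|\bar w_i\|_1=1$ for all $i$ and $\|a\|_1\le1$. As $\phi$ is positively homogeneous, these are, up to a rescaling of the neurons, the networks whose path norm $\sum_i|a_i|\|\bar w_i\|_1$ is at most one.

The reduced-order network has the general implicit form used in \cite{dtd},
\begin{equation}\label{red}
g(x)=\Psi^fz+\beta^f,\qquad z=\phi(\zeta),\qquad \zeta=\Psi z+\Psi_0x+\beta\in\R^M .
\end{equation}
Its parameters are arbitrary real numbers. The only requirement is that it be \emph{well-posed} \cite{implicit}, meaning that $z=\phi(\Psi z+u)$ has exactly one solution for each $u\in\R^M$. Feed-forward networks of every depth are included, with $\Psi$ strictly lower triangular.

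Well-posedness has a consequence that will be needed twice. For $J\subseteq[M]$, let $D_J$ be the diagonal matrix with diagonal $\mathbf 1_J$, the indicator vector of $J$. Then $I-D_J\Psi$ is invertible. Otherwise take $v=D_J\Psi v\ne0$, and choose $u$ so that $\Psi\mathbf 1_J+u$ equals $1$ on $J$ and $-1$ elsewhere; then $\mathbf 1_J+tv$ is a solution for all small $t$. Hence, if $J$ is the set of $j$ with $\zeta_j(x)>0$, the solution of \eqref{red} is
\begin{equation}\label{zJ}
z^J(x)=(I-D_J\Psi)^{-1}D_J(\Psi_0x+\beta).
\end{equation}
In particular, $z(x)$ is piecewise affine with finitely many pieces.

The benchmark is the following classical bound \cite{barron,yukich}, which involves no certificate.

\begin{proposition}\label{prop:true}
If $\sum_i|a_i|\|\bar w_i\|_2\le1$, and in particular if $f\in\mathcal N_d$, then for each $M$ there is a one-hidden-layer network $g$ of order $M$ with
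\begin{equation}\label{true}
(f(x)-g(x))^2\le\tfrac{16}{M}\left(\|x\|_2^2+1\right),\qquad\forall x\in\R^d.
\end{equation}
Thus $\lceil16(d+1)/\varepsilon^2\rceil$ neurons give error at most $\varepsilon$ on $\mathcal X$.
\end{proposition}
\begin{proof} See Appendix 1.\end{proof}

The problem is to find how much larger $M$ must be when the error bound has to be proved.

\section{Quadratic Constraints}

In a certificate, $x$, $y$ and $z$ are independent variables, and $\xi$, $\zeta$, $f$ and $g$ are the affine functions of them given in \eqref{full} and \eqref{red}. The variables are linked by the following constraints.

\subsection{Quadratic constraint: Input set and activation functions}
Put $y_i^+=y_i$, $y_i^-=y_i-\xi_i$, $z_j^+=z_j$ and $z_j^-=z_j-\zeta_j$. The true signals of the two networks, for inputs in $\mathcal X$, are exactly the solutions of
\begin{subequations}
\begin{align}
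&1-x_k^2\ge0,\qquad y_i^\pm\ge0,\qquad z_j^\pm\ge0,\label{ineq}\\
&y_i^+y_i^-=0,\qquad z_j^+z_j^-=0.\label{eq}
\end{align}
\end{subequations}

\begin{definition}
For $D\ge2$, the cone $\cC_D$ consists of all finite sums of polynomials of degree at most $D$ of the form $p^2h$ or $pe$. Here $p$ is any polynomial in $(x,y,z)$, $h$ is a possibly empty product of left-hand sides of \eqref{ineq}, and $e$ is a left-hand side of \eqref{eq}. The notation $p\le_Dq$ means $q-p\in\cC_D$.
\end{definition}

The cones increase with $D$, satisfy $\cC_D\cdot\cC_{D'}\subseteq\cC_{D+D'}$, and are unaffected by positive rescaling of a neuron. Membership of $\cC_D$ is an SDP of size $(d+N+M)^{O(D)}$.

\begin{lemma}\label{lem:basic}
(a) Let $(\xi,y)$ be the input and output of a neuron. Let $(\zeta,z)$ be those of another neuron, or a constant pair $(t,\phi(t))$. Then $(y-z)^2\le_2(\xi-\zeta)^2$.

(b) For polynomials $p_i$ of degree at most $D/2$ and any real vector $a$, $\ (\sum_ia_ip_i)^2\le_D\|a\|_1\sum_i|a_i|p_i^2$.
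\end{lemma}
\begin{proof}
For (a), expanding $\xi-\zeta=(y^+-z^+)-(y^--z^-)$ gives
\[
(\xi-\zeta)^2-(y-z)^2=(y^--z^-)^2+2y^+z^-+2z^+y^--2y^+y^--2z^+z^- .
\]
In (b), the difference is a non-negative quadratic form in the $p_i$, and so a sum of squares.
\end{proof}

\subsection{Quadratic constraint: Approximation error}

\begin{definition}\label{def:cert}
A reduced-order network $g$ has a \emph{degree-$D$ certificate of error $\varepsilon>0$} if $(f-g)^2\le_D\varepsilon^2$. The \emph{certified order} $M_D(d,\varepsilon)$ is the least $M$ such that every $f\in\mathcal N_d$ has a well-posed reduced-order network of order at most $M$ with such a certificate.
\end{definition}

The cone $\cC_2$ contains every constraint that \cite[Lemma 1]{dtd} provides for the ReLU: sector, slope, positivity, complementarity, and the cross terms between the two networks. The BMI behind \cite[Theorem 1]{dtd} therefore implies
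\begin{equation}\label{bmi}
(f-g)^2\le_2\gamma_x\|x\|_2^2+\gamma .
\end{equation}
Since $\|x\|_2^2\le_2d$, every feasible point of that BMI, or of a convex restriction of it, gives a degree-2 certificate with $\varepsilon^2=\gamma_xd+\gamma$. Larger values of $D$ give the sum-of-squares hierarchy built on the same constraints.

\section{Limits of reduced-order neural network synthesis}

The main results are stated in this section. The first concerns individual networks. It plays the part that the Hankel singular value lower bound plays for linear systems \cite{glover}, in that it is read off the full-order model and holds for every reduced-order one.

\begin{theorem}\label{thm:tail}
There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $f=\sum_{i=1}^Na_i\phi(w_i^Tx)$, put $\hat w_i=w_i/\|w_i\|_2$ and $\nu_i=|a_i|\|w_i\|_2$, and order the neurons so that $\nu_1\ge\nu_2\ge\cdots$.

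(a) Suppose that $|\hat w_i^T\hat w_j|\le1/2$ for $i\ne j$. If a well-posed network of order $M$ has a degree-2 certificate of error $\varepsilon$, then
\begin{equation}\label{tail}
\varepsilon\ \ge\ c_1\sum_{i>K}\nu_i,\qquad K=(2M)^{C_1}.
\end{equation}

(b) Suppose that $d\ge C_1$, $N\le e^{c_1d}$, and the $\hat w_i$ are independent and uniform on the sphere. With probability at least $1-e^{-c_1d}$, the bound \eqref{tail} holds with $K=C_1M\ln(2M)$, simultaneously for all output weights and all certified reduced-order networks.
\end{theorem}
\begin{proof} See Appendix 2.\end{proof}

\begin{remark}
The tail sum is what magnitude pruning achieves. Scale so that $w_i=\hat w_i$, keep the first $M$ neurons, and put $T=\sum_{i>M}\nu_i$. Let $\lambda$ be the largest eigenvalue of $(d/T)\sum_{i>M}\nu_iw_iw_i^T$. Lemma \ref{lem:basic} gives $(f-g)^2\le_22T\sum_{i>M}\nu_i\xi_i^2\le_22\lambda T^2$. If the discarded directions are roughly isotropic, then $\lambda=O(1)$.
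\end{remark}

\begin{remark}
The loss is not caused by the outer approximation of the input set. By \eqref{true}, the inequality in \eqref{bmi} can be made to hold on all of $\R^d$ with $\gamma_x=\gamma=16/M$. What is missing is a proof of it from quadratic constraints.
\end{remark}

The second result gives the worst-case order required by the synthesis problem.

\begin{theorem}\label{thm:qc}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for $d^{-1/2}\le\varepsilon\le\varepsilon_0$,
\begin{equation}
c\,\varepsilon^{-2}\ln(2\varepsilon^2d)\ \le\ \ln M_2(d,\varepsilon)\ \le\ C\,\varepsilon^{-2}\ln(2\varepsilon^2d).
\end{equation}
The upper bound is attained by a one-hidden-layer network whose hidden weights depend only on $d$ and $\varepsilon$, and whose output weights and multipliers are given in closed form.
\end{theorem}
\begin{proof} See Appendix 3.\end{proof}

It is natural to hope that the gap is a defect of degree two, to be closed higher in the hierarchy. The last result shows that it narrows but stays super-polynomial.

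\begin{theorem}\label{thm:sos}
There are absolute constants $c,C,\varepsilon_0,d_0>0$ such that, for $d\ge d_0$ and $d^{-3/20}\le\varepsilon\le\varepsilon_0$,

(a) $M_D(d,\varepsilon)\ge d^{\,c\,\varepsilon^{-2/3}}$ for every $2\le D\le d^{1/4}$;

(b) $M_D(d,\varepsilon)\le d^{\,C/\varepsilon}$ for every $D\ge C/\varepsilon$.
\end{theorem}
\begin{proof} See Appendices 4 and 5.\end{proof}

The two lower bounds are proved differently. For Theorem \ref{thm:tail}, the outputs of the full-order neurons are perturbed in a way that the quadratic constraints cannot detect, and each reduced-order neuron is shown to obstruct this for only a few of them. For Theorem \ref{thm:sos}(a), there are far more full-order networks than essentially different reduced-order ones, so many must share the same reduction. Concentration of measure then turns that one reduction into a single small SDP which bounds almost every network in a large family, and no such SDP exists.

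\section{Examples}

Two analytical examples show the size of the effect. In the first, the $w_i$ are independent and uniform on the unit sphere, $b_i=0$ and $a_i=\pm1/N$, with $N\le e^{c_1d}$. Fix the error at the constant $\varepsilon=c_1/3$. By Proposition \ref{prop:true}, $O(d)$ neurons achieve it. By Theorem \ref{thm:tail}(b), with high probability every solution of the BMI that certifies it has $C_1M\ln(2M)\ge N/2$, and so $M\ge cN/\ln(2N)$. An exponentially wide network of this kind can thus be reduced to linear size, but quadratic constraints certify almost no reduction at all.

In the second, $\varepsilon=d^{-3/20}$. Every network in $\mathcal N_d$ is within $\varepsilon$ of one with $O(d^{1.3})$ neurons. For almost all of the networks constructed in Appendix 4, a certificate of degree up to $d^{1/4}$ forces at least $\exp(cd^{1/10})$ neurons.

\section*{Conclusions}
The number of neurons needed to approximate a ReLU network was shown to be very different from the number needed to prove, by semi-definite programming, that the approximation is good. The first is polynomial in $d$ and $1/\varepsilon$, while the second is not. For quadratic constraints the exponent was found up to a constant factor. For certificates of high degree it lies between $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$, and closing this gap remains open. Certified synthesis that scales will have to use structure in trained networks beyond the size of their weights, or a different kind of proof.

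\section*{Appendices}

The standard concentration, symmetrisation and contraction inequalities used below can be found in \cite{blm}.

\subsection*{Appendix 1: Proof of Proposition \ref{prop:true}}
Rescale so that $\|\bar w_i\|_2=1$ and $0<\|a\|_1\le1$. Draw $i_1,\dots,i_M$ independently with probabilities $|a_i|/\|a\|_1$, and put $g=(\|a\|_1/M)\sum_j\mathrm{sign}(a_{i_j})\phi(\bar w_{i_j}^T\bar x)$, so that $\E g=f$. Regard both as functions of $\bar x\in\R^{d+1}$. With independent random signs $\epsilon_j$, symmetrisation and contraction give
\[
\E\sup_{\|\bar x\|_2\le1}|f-g|\le\frac4M\,\E\Big\|\sum_j\epsilon_j\bar w_{i_j}\Big\|_2\le\frac4{\sqrt M}.
\]
Some draw satisfies this bound, and homogeneity gives \eqref{true}.

\subsection*{Appendix 2: Proof of Theorem \ref{thm:tail}}

Rescale so that $\|w_i\|_2=1$ and $\nu_i=|a_i|$. Let $x$ be a standard Gaussian vector, so that each $\xi_i$ is standard normal. Let $z=z(x)$ be the true signal of the reduced-order network, and let $\mathcal H$ be the list of the $2M$ non-negative functions $z_j^\pm(x)$. These have finite second moments by \eqref{zJ}.

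For a square-integrable random vector $\tilde y$, write $\tilde y_i^+=\tilde y_i$ and $\tilde y_i^-=\tilde y_i-\xi_i$. Call $\tilde y$ \emph{admissible} if, for all $i$, all $j\ne i$, all $h\in\mathcal H$ and all choices of signs,
\begin{equation}\label{adm}
\E\tilde y_i^\pm\ge0,\qquad \E\tilde y_i^\pm h\ge0,\qquad \E\tilde y_i^\pm\tilde y_j^\pm\ge0,\qquad \E\tilde y_i^+\tilde y_i^-=0 .
\end{equation}
Since $\E x_k^2=1$, every member of $\cC_2$ then has non-negative expectation at $(x,\tilde y,z)$. The certificate therefore gives $|\E(a^T\tilde y-g)|\le\varepsilon$. The true signal $y=\phi(\xi)$ is admissible, so every admissible $\tilde y$ satisfies
\begin{equation}\label{gap}
\Big|\sum_ia_i\,\E(\tilde y_i-y_i)\Big|\le2\varepsilon .
\end{equation}

\paragraph{A scalar perturbation}
Let $G$ be standard normal. Define $\psi(t)=-2$ if $1\le|t|\le2$ and $\psi(t)=1$ otherwise. The event $\{1\le|G|\le2\}$ has probability $0.2718\ldots$, the integral of $|G|$ over it is $0.3759\ldots$, and $\E|G|=0.7978\ldots$. Hence
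\begin{equation}\label{psi}
\E\psi(G)\ge1/6,\qquad \E|G|\psi(G)\le-0.3 .
\end{equation}
Put $\eta=\Prob(G\ge24)/3<1/20$ and $\Theta^\pm(t)=\min\{\phi(\pm t),1\}+\eta\psi(t)\in[-2\eta,1+\eta]$. Then
\begin{equation}\label{drift}
\E\,\Theta^\pm(\mu+vG)\ge\eta/2,\qquad\forall\mu\in\R,\ v\in[1/4,1].
\end{equation}
Indeed, if $|\mu|\ge5$, Chebyshev's inequality gives $\Prob(|\mu+vG|\le2)\le1/9$, so $\E\psi(\mu+vG)\ge2/3$. If $|\mu|\le5$, then $\Prob(\pm(\mu+vG)\ge1)\ge3\eta$, so the expectation in \eqref{drift} is at least $3\eta-2\eta$.

\paragraph{Each reduced-order neuron blocks few full-order neurons}
Put $\alpha=\eta^2/(1152M)$. For $h\in\mathcal H$, choose $\tau_h\ge0$ with $\Prob(h\ge\tau_h)\ge\alpha\ge\Prob(h>\tau_h)$, and let $\bar h=\min\{h,\tau_h\}$. Then $0\le\bar h\le\E\bar h/\alpha$. Say that $h$ \emph{blocks} neuron $i$ if $\E\bar h\Theta^+(\xi_i)<0$ or $\E\bar h\Theta^-(\xi_i)<0$.

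Suppose that $h$ blocks some neuron, so that $\E\bar h>0$. Among the neurons it blocks, choose a maximal sequence $i_1,\dots,i_r$ in which each weight vector is at distance at least $1/4$ from the span of the earlier ones. Let $X=r^{-1}\sum_k\Theta^{\pm}(\xi_{i_k})$, with the offending sign in each term, so that $\E\bar hX<0$.

Given $\xi_{i_1},\dots,\xi_{i_{k-1}}$, the variable $\xi_{i_k}$ is normal with standard deviation in $[1/4,1]$. By \eqref{drift} and the Azuma--Hoeffding inequality, $\Prob(X<\eta/4)\le e^{-r\eta^2/32}$. As $X\ge\eta/4-1$ always,
\[
0>\frac{\E\bar hX}{\E\bar h}\ge\frac\eta4-\frac1\alpha e^{-r\eta^2/32}.
\]
Therefore
\begin{equation}\label{r0}
r\le r_0:=32\eta^{-2}\ln\frac4{\alpha\eta}\le C\ln(2M).
\end{equation}
By maximality, the weight vector of every neuron blocked by $h$ lies within $1/4$ of the span of $w_{i_1},\dots,w_{i_r}$. The $w_i$ are at mutual distance at least $1$. The projections of the blocked ones are thus $1/2$-separated points of an $r$-dimensional unit ball, and comparing volumes shows that there are at most $5^r$ of them. In total, at most $2M5^{r_0}\le(2M)^{C_1}$ neurons are blocked.

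\paragraph{Construction of an admissible vector}
Split the unblocked neurons by the sign of $a_i$, and let $\mathcal I$ be the part with the larger sum of $|a_i|$. Let $\mathcal E=\bigcup_h\{h>\tau_h\}$, so that $\Prob(\mathcal E)\le2M\alpha=(\eta/24)^2$. For $i\in\mathcal I$, define
\[
U_i^\pm=\phi(\pm\xi_i)+\eta\psi(\xi_i),\qquad
V_i^\pm=\begin{cases}\phi(\pm\xi_i)+\eta&\text{on }\mathcal E,\\ U_i^\pm&\text{otherwise.}\end{cases}
\]
For $i\notin\mathcal I$, put $U_i^\pm=V_i^\pm=\phi(\pm\xi_i)$. In all cases $V_i^+-V_i^-=\xi_i$. All these variables have $L^2$ norm at most $1$, and each $V_i^\pm-U_i^\pm$ has $L^2$ norm at most $3\eta\cdot\eta/24$. Replacing $U$ by $V$ thus changes the expectation of a product of two of them by at most $\eta^2/4$.

Conditions in \eqref{adm} that involve no index in $\mathcal I$ hold pointwise for $V$. So let $i\in\mathcal I$.
\begin{itemize}
\item Since $V_i^\pm\ge U_i^\pm\ge\Theta^\pm(\xi_i)$, \eqref{drift} gives $\E V_i^\pm\ge0$. Also $\E V_i^\pm\bar h\ge0$, as $i$ is not blocked. The function $h-\bar h\ge0$ vanishes outside $\mathcal E$, and $V_i^\pm\ge0$ on $\mathcal E$. Hence $\E V_i^\pm h\ge0$.
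\item For $j\ne i$, let $\rho=|w_i^Tw_j|\le1/2$. The pair $(\xi_i,\xi_j)$ has the law of $(\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_1,\ \pm\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_2)$ for independent standard normals $G_0,G_1,G_2$. Given $G_0$, the variables $U_i^\pm$ and $U_j^\pm$ are independent. By \eqref{drift}, the conditional mean of the first is at least $\eta/2$, and that of the second is non-negative. Moreover $\E U_j^\pm\ge\eta/2$, whether or not $j\in\mathcal I$. Hence $\E U_i^\pm U_j^\pm\ge\eta^2/4$ and $\E V_i^\pm V_j^\pm\ge0$, for all four choices of signs.
\item By \eqref{psi}, $\E V_i^+V_i^-\le-0.3\eta+4\eta^2+\eta^2/4<0$.
\end{itemize}
Finally, let $\epsilon_i$ be random signs, independent of each other and of $x$, and set
\[
\tilde y_i=V_i^++\epsilon_i\sqrt{-\E V_i^+V_i^-},\qquad i\in[N].
\]
The added term makes $\E\tilde y_i^+\tilde y_i^-=0$ and leaves the other expectations in \eqref{adm} unchanged. So $\tilde y$ is admissible. By \eqref{psi}, $\E(\tilde y_i-y_i)\ge\eta/6$ for $i\in\mathcal I$, while $\tilde y_i=y_i$ otherwise. Then \eqref{gap} gives
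\[
\varepsilon\ge\frac\eta{12}\sum_{i\in\mathcal I}\nu_i\ge\frac\eta{24}\sum_{i\text{ unblocked}}\nu_i,
\]
which proves (a).

\paragraph{Random directions}
By concentration on the sphere, there is $c_0>0$ such that, for large $d$, a uniform unit vector has probability at most $e^{-c_0d}$ of each of two events: having inner product above $1/2$ in modulus with a given unit vector, and lying within $1/4$ of a given subspace of dimension at most $d/4$. Take $c_1\le c_0/4$. By a union bound, outside an event of probability
\[
N^2e^{-c_0d}+\sum_{r\ge1}(N^2e^{-c_0d})^r\le e^{-c_1d},
\]
the hypothesis of (a) holds and, for $1\le r\le d/4$, the span of any $r$ of the $w_i$ is within $1/4$ of fewer than $r$ of the others.

It may be assumed that $M\le N$, since otherwise the tail is empty for $C_1\ge2$. Then \eqref{r0} gives $r_0\le d/4$ if $c_1$ is small and $d$ is large. Each $h$ now blocks fewer than $2r_0$ neurons, so at most $4Mr_0\le C_1M\ln(2M)$ are blocked in total. The rest of the proof is unchanged, and (b) follows.

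\subsection*{Appendix 3: Proof of Theorem \ref{thm:qc}}

\paragraph{Upper bound}
Let $m=\lceil\varepsilon^{-2}\rceil$. Let $\mathcal V$ be the set of averages of $m$ vectors, repetitions allowed, from the signed unit vectors $\pm e_0,\dots,\pm e_d$ of $\R^{d+1}$. For neuron $i$, draw $m$ vectors independently, each equal to $\mathrm{sign}(\bar w_{ik})e_k$ with probability $|\bar w_{ik}|$. Let $\pi_{iv}$ be the probability that their average is $v$. Define
\[
\zeta_v=v^T\bar x,\qquad z_v=\phi(\zeta_v),\qquad g=\sum_{v\in\mathcal V}\Big(\sum_ia_i\pi_{iv}\Big)z_v .
\]
The formula for the variance of an average gives
\[
\sum_v\pi_{iv}(\xi_i-\zeta_v)^2=\frac1m\Big(\sum_k|\bar w_{ik}|\bar x_k^2-\xi_i^2\Big)\le_2\frac1m .
\]
Since $f-g=\sum_{i,v}a_i\pi_{iv}(y_i-z_v)$, Lemma \ref{lem:basic} yields
\[
(f-g)^2\le_2\sum_{i,v}|a_i|\pi_{iv}(y_i-z_v)^2\le_2\sum_{i,v}|a_i|\pi_{iv}(\xi_i-\zeta_v)^2\le_2\frac1m\le\varepsilon^2 .
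\]
Only the input, complementarity and cross-term constraints were used, so this is a feasible point of the BMI of \cite{dtd} with $\gamma_x=0$ and $\gamma=1/m$. The order is $|\mathcal V|\le\binom{2d+1+m}{m}\le(4e\varepsilon^2d)^m$, using $\varepsilon^2d\ge1$.

\paragraph{Lower bound}
Let $m=\lfloor(c_1/3\varepsilon)^2\rfloor$, so that $d/(4m)\ge2\varepsilon^2d\ge2$. A uniformly random $m$-subset of $[d]$ meets a given one in more than $m/2$ points with probability at most $2^m(m/d)^{m/2}$. A maximal family $S_1,\dots,S_N$ of $m$-subsets with pairwise intersections of size at most $m/2$ therefore has $N\ge(d/4m)^{m/2}$. The network
\[
f(x)=\frac1N\sum_{i=1}^N\phi\Big(\frac1m\sum_{k\in S_i}x_k\Big)
\]
lies in $\mathcal N_d$ and satisfies the hypothesis of Theorem \ref{thm:tail}(a), with $\nu_i=1/(N\sqrt m)$. If a certified reduction had $(2M)^{C_1}\le N/2$, then $\varepsilon\ge c_1/(2\sqrt m)$, contrary to the choice of $m$. Hence
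\[
C_1\ln(2M)\ge\frac m2\ln(2\varepsilon^2d)-\ln2 .
\]
For small $\varepsilon_0$, $m$ is large and of order $\varepsilon^{-2}$, and the bound follows.

\subsection*{Appendix 4: A family of networks and two lemmas}

Throughout this appendix $d$ is sufficiently large, $m$ is even with $200\le m\le d^{1/10}$, and
\[
n=\lfloor d^{m/20-1}\rfloor,\qquad \Delta=\lfloor d^{3/4}\rfloor,\qquad M=\lceil d^{m/100}\rceil,\qquad 2\le D\le d^{1/4}.
\]

\paragraph{Parities}
There are $m$-subsets $S_{j,i}\subseteq[d]$, for $j\in[n]$ and $i\in[d]$, whose parities $\chi_{j,i}(x)=\prod_{k\in S_{j,i}}x_k$ have the following property:
\begin{equation}\label{indep}
\text{every product of between $1$ and $\Delta$ of them, with distinct indices, has mean zero on $\cQ$.}
\end{equation}
To see this, take $m$ disjoint groups of $q=\lfloor d/m\rfloor$ coordinates, and let each set pick one uniformly random element from each group. A product of $r$ parities has non-zero mean only if, in every group, the $r$ picks can be matched into equal pairs. This has probability at most $(r/q)^{mr/2}$. Since $nd(\Delta/q)^{m/2}\le(2d^{-1/20})^{m/2}\le1/3$, a union bound leaves a failure probability of at most $\sum_{r\ge1}3^{-r}<1$.

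\paragraph{The networks}
For an $m$-set $S$ and $x\in\cQ$, the substitution $t_k\mapsto t_kx_k$ shows that
\begin{equation}\label{gadget}
2^{-m}\sum_{t\in\{\pm1\}^S}\Big(\prod_{k\in S}t_k\Big)\,\phi\Big(\frac1m\sum_{k\in S}t_kx_k\Big)=\mu_m\prod_{k\in S}x_k ,
\end{equation}
where $\mu_m$ is the value of the left-hand side at $x=\mathbf 1$. For an even integer $u$, $\frac14[\phi(u+2)-2\phi(u)+\phi(u-2)]$ equals $1/2$ if $u=0$ and vanishes otherwise. Averaging over two of the $t_k$ first therefore gives
\[
|\mu_m|=\frac1{2m}\binom{m-2}{m/2-1}2^{2-m}\ge\frac1{3m^{3/2}} .
\]
Give $\Omega=([d]\times\{\pm1\})^n$ the uniform measure, and write its points as $\omega=(\iota,\sigma)$. Put
\[
F_\omega(x)=\frac1n\sum_{j=1}^n\sigma_j\chi_{j,\iota_j}(x).
\]
Replacing each parity by the left-hand side of \eqref{gadget} gives a network $f_\omega\in\mathcal N_d$ with $f_\omega=\mu_mF_\omega$ on $\cQ$. All the $f_\omega$ draw their neurons from one fixed list of $nd2^m$ neurons, and $y$ now denotes this whole list.

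For a space $U$ of real functions on $\cQ$, let $\Sigma(U)$ be the set of sums of squares of its members. The first lemma says that no single small space bounds almost all the $F_\omega$.

\begin{lemma}\label{lem:sos}
Let $U$ have dimension $R$ and contain $1$ and every $\chi_{j,i}$. Let $s\ge1$ be an integer with $8s^2\le\Delta$, and put $\ell=2s^2$ and $\kappa=(n+1)^{-\ell}/20$. Suppose that, for all $\omega$ outside an exceptional set of probability $\vartheta$, the function $\frac15-F_\omega$ is within $\kappa$ of a member of $\Sigma(U)$ in the maximum norm. Then
\[
72R^24^{-s}+24R\sqrt\vartheta\ge1 .
\]
\end{lemma}
\begin{proof}
Let $u(x)\in\R^R$ list an orthonormal basis of $U$ for the uniform measure on $\cQ$. For every $\omega$ there is a symmetric matrix $A_\omega$ with
\begin{equation}\label{rep}
u(x)^TA_\omega u(x)=\tfrac15-F_\omega(x)+r_\omega(x),\qquad|r_\omega|\le\kappa,\qquad\|A_\omega\|_F\le2 .
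\end{equation}
For non-exceptional $\omega$, take $A_\omega\succeq0$ from the hypothesis. Averaging over $x$ shows that its trace is at most $1$. For exceptional $\omega$, write $\frac15-F_\omega$ as the product of the two members $1$ and $\frac15-F_\omega$ of $U$, and symmetrise.

\emph{Step 1: approximation by a positive polynomial.} Fix $\iota$ and regard $A$ as a function of $\sigma\in\{\pm1\}^n$. Let $\vartheta_\iota$ be the fraction of $\sigma$ for which $(\iota,\sigma)$ is exceptional, and write $\|X\|_p=(\E_\sigma\|X\|_F^p)^{1/p}$. Let $T_\rho$ be the noise operator, which multiplies Fourier coefficients of degree $k$ by $\rho^k$. For $0\le\rho\le1$ it is an average of translations of the cube, so it preserves pointwise semi-definite bounds and contracts these norms. A superscript $\le k$ denotes truncation to degree $k$.

Let $B_0$ equal $A$ at non-exceptional points and $0$ elsewhere. With $\rho=2^{-1/s}$, define
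\[
P_k=T_\rho B_k,\qquad B_{k+1}=4(P_k-P_k^2).
\]
As $4t(1-t)$ maps $[0,1]$ into itself, all these matrices lie between $0$ and $I$. Iterating $T_\rho B_k=P_k^2+\frac14B_{k+1}$ gives
\[
T_{1/2}B_0=\sum_{k=0}^{s-1}4^{-k}\,T_\rho^{s-1-k}(P_k^2)+4^{-s}B_s .
\]
Let $Q_k=P_k^{\le\ell}$ and $Y_\iota=\sum_{k<s}4^{-k}T_\rho^{s-1-k}(Q_k^2)$. Then $Y_\iota$ has degree at most $2\ell$ and is positive semi-definite at \emph{every} $\sigma$. By Parseval's identity, $\|Q_k\|_2\le\|P_k\|_2\le\sqrt R$ and $\|P_k-Q_k\|_2\le\rho^\ell\sqrt R=4^{-s}\sqrt R$. Thus $\|P_k^2-Q_k^2\|_1\le2R4^{-s}$. Also $\|A-B_0\|_1\le2\vartheta_\iota$, and the part of $T_{1/2}A$ of degree above $2\ell$ has norm at most $2\cdot4^{-\ell}$. So $Z_\iota:=(T_{1/2}A)^{\le2\ell}-Y_\iota$ has degree at most $2\ell$ and
\[
\|Z_\iota\|_1\le6R4^{-s}+2\vartheta_\iota .
\]

\emph{Step 2: Fourier coefficients of the error.} For a scalar polynomial $p$ of degree at most $2\ell$, hypercontractivity \cite[Ch.~9]{odonnell} gives $\|T_{1/\sqrt d}\,p\|_2\le\|p\|_{1+1/d}$ and $\|p\|_2\le3^{2\ell}\|p\|_1$. H\"older's inequality with $\theta=2/(d+1)$ gives $\|p\|_{1+1/d}\le\|p\|_1^{1-\theta}\|p\|_2^\theta\le3\|p\|_1$, since $4\ell\le d$. Applying this to each entry of $Z_\iota$, and using Minkowski's inequality,
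\begin{equation}\label{level}
\sum_{J\subseteq[n]}d^{-|J|}\|\hat Z_\iota(J)\|_F^2\le9\,(6R4^{-s}+2\vartheta_\iota)^2 .
\end{equation}

\emph{Step 3: evaluation where $F_\omega$ is largest.} For fixed $x$, apply $T_{1/2}$ to \eqref{rep} and truncate to degree $2\ell$. As $F_\omega(x)$ is linear in $\sigma$, it is halved. By Cauchy--Schwarz and Parseval, the image of $r$ is bounded at every $\sigma$ by $(n+1)^\ell\kappa=1/20$. Now choose $\sigma_j=\sigma_j(\iota,x):=\chi_{j,\iota_j}(x)$, for which $F_\omega(x)=1$. Since $Y_\iota\succeq0$,
\[
u(x)^TZ_\iota(\sigma(\iota,x))\,u(x)\le\tfrac15-\tfrac12+\tfrac1{20}=-\tfrac14 .
\]
The same bound holds for the average $\bar Z(x)=\E_\iota Z_\iota(\sigma(\iota,x))$. Hence $\|\bar Z(x)\|_F\ge1/(4\|u(x)\|_2^2)$, and Jensen's inequality gives $\E_x\|\bar Z\|_F\ge1/(4R)$. On the other hand,
\[
\bar Z(x)=\sum_{|J|\le2\ell}\ \sum_{\iota_J\in[d]^J}d^{-|J|}\,\E[\hat Z_\iota(J)\mid\iota_J]\prod_{j\in J}\chi_{j,\iota_j}(x).
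\]
These products of parities are orthonormal by \eqref{indep}, because $4\ell\le\Delta$. So $\E_x\|\bar Z\|_F^2$ is at most the average over $\iota$ of the left-hand side of \eqref{level}. As $\E_\iota\vartheta_\iota^2\le\vartheta$, it follows that $1/(4R)\le18R4^{-s}+6\sqrt\vartheta$.
\end{proof}

The second lemma says that there are few essentially different reduced-order networks, even with real weights. Given a well-posed network $g$ of order $M$, evaluate polynomials at the true signals $(x,y(x),z(x))$ for $x\in\cQ$. For each product $h$ of at most $D$ of the forms $y_i^\pm,z_j^\pm$, define
\[
U_{g,h}=\{\sqrt h\,p:\ \deg p\le D\}\subseteq\R^{\cQ},
\]
and let $\Pi_{g,h}$ be the matrix of the orthogonal projection onto this space. Since $1+2(d+nd2^m+M)\le d^m$, the number of products $h$ and the number of monomials of degree at most $D$ are both at most $d^{mD}\le2^d$.

\begin{lemma}\label{lem:count}
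The well-posed networks of order $M$ with $|g|\le2$ on $\cQ$ can be split into at most $\exp(C(M+d)^3)$ classes so that, within a class, each value $g(x)$, $x\in\cQ$, and each entry of each $\Pi_{g,h}$ varies by at most $8^{-d}$.
\end{lemma}
\begin{proof}
Any $L$ real polynomials of degree at most $\delta$ in $k\ge2$ variables take at most $(50L\delta)^k$ sign patterns in $\{-,0,+\}^L$ \cite[Theorem 6.2.1]{matousek}. Here the variables are the $k\le(M+d+1)^2$ parameters of \eqref{red}.

With $z^J$ as in \eqref{zJ}, put $\zeta^J=\Psi z^J+\Psi_0x+\beta$, so that $z^J=D_J\zeta^J$. By well-posedness, the active set $J(x)$ is the unique $J$ with $\{j:\zeta_j^J(x)>0\}=J$. The map $x\mapsto J(x)$ on $\cQ$ is thus determined by the signs of the $M2^{M+d}$ polynomials $\det(I-D_J\Psi)^2\zeta_j^J(x)$, which have degree at most $2M+1$. So there are at most $\exp(Ck(M+d))$ such maps.

Fix one of them. All the values $z_j(x)$, $\zeta_j(x)$ and $g(x)$ are then rational functions of the parameters, with the common denominator $\prod_x\det(I-D_{J(x)}\Psi)^2>0$ and degree $2^{O(d)}$. Let $\Phi$ be the matrix of values of the monomials, with rows indexed by $\cQ$, and let $H=\mathrm{diag}(h(x))$. Then $\Pi_{g,h}$ is the limit, as $\lambda\downarrow0$, of the contraction
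\[
H^{1/2}\Phi\,(\Phi^TH\Phi+\lambda I)^{-1}\Phi^TH^{1/2}.
\]
For each network, fix $\lambda>0$ so that, for all $h$, every entry is within $8^{-d}/4$ of its limit. The $(x,x')$ entry has the form $\sqrt{h(x)h(x')}\,r$. By Cramer's rule for a matrix of order at most $2^d$, $r$ is a rational function of the parameters and $\lambda$, with degree $2^{O(d)}$ and non-zero denominator.

Let $t$ range over the multiples of $8^{-d}/2$ in $[-2,2]$. The signs of $r$, of $h(x)h(x')r^2-t^2$ and of $g(x)-t$ locate all entries and all values of $g$ to within $8^{-d}/2$. After clearing denominators, these are $2^{O(d)}$ polynomials of degree $2^{O(d)}$ in $k+1$ variables, with at most $\exp(Ckd)$ sign patterns. Classifying the networks by the map $J(\cdot)$ and by this pattern proves the lemma.
\end{proof}

\subsection*{Appendix 5: Proof of Theorem \ref{thm:sos}}

\paragraph{Lower bound}
Let $m$ be the largest even integer with $30m^{3/2}\varepsilon\le1$. For small $\varepsilon_0$ it satisfies $200\le m\le d^{1/10}$ and $m\ge c\varepsilon^{-2/3}$. Also $\varepsilon\le|\mu_m|/10$. In the notation of Appendix 4, it will be shown that
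\begin{equation}\label{claim}
\Prob_\omega\big(f_\omega\text{ has a reduction of order at most $M$ with a degree-$D$ certificate of error }\varepsilon\big)<e^{-n/1600}.
\end{equation}
This gives $M_D(d,\varepsilon)>d^{m/100}$, which is (a).

Suppose that \eqref{claim} fails. For each such $\omega$ choose a certified reduction $g_\omega$, padded with disconnected neurons to order $M$, and put $G_\omega=g_\omega/\mu_m$. Note that $|g_\omega|\le2$ on $\cQ$. For $e=f_\omega-g_\omega$, the identity $2\varepsilon(\varepsilon\pm e)=(\varepsilon^2-e^2)+(\varepsilon\pm e)^2$ shows that $\varepsilon\pm e\in\cC_D$. Evaluating at the true signals on $\cQ$, where \eqref{eq} holds and $1-x_k^2=0$, gives
\begin{equation}\label{cert}
\tfrac1{10}\pm(F_\omega-G_\omega)\in\sum_h\Sigma(U_{g_\omega,h}).
\end{equation}

For large $d$, $C(M+d)^3\le n/1600$. By Lemma \ref{lem:count}, there is therefore a set $\Omega_0$ of probability at least $e^{-n/800}$ on which all the $g_\omega$ lie in one class. Fix a member $g_0$ of that class and put $U=\sum_hU_{g_0,h}$. This space has dimension $R\le d^{2mD}$. It contains $1$ and, by \eqref{gadget}, every $\chi_{j,i}$.

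For $\omega\in\Omega_0$, write either function in \eqref{cert} as a sum of squares $v^2$, with each $v$ in some $U_{g_\omega,h}$. The function is at most $1/5$, so $\sum\|v\|^2\le2^d/5$ in the Euclidean norm of $\R^{\cQ}$. Replace each $v$ by $v'=\Pi_{g_0,h}v\in U$. Then $\|v-v'\|\le2^d8^{-d}\|v\|$, so $|v^2-v'^2|\le2\cdot4^{-d}\|v\|^2$ at every point. Hence both functions in \eqref{cert} are within $2^{-d}$ of $\Sigma(U)$. Moreover, $|G_{\omega'}-G_{\omega''}|\le8^{-d}/|\mu_m|\le2^{-d}$ for $\omega',\omega''\in\Omega_0$.

Let $\delta(\omega)$ be the Hamming distance from $\omega$ to $\Omega_0$. By the bounded differences inequality, $\delta$ deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/n}$. Since $\Prob(\delta=0)\ge e^{-n/800}$, it follows that $\E\delta\le n/40$, and then that $\Prob(\delta>n/20)\le e^{-n/800}$. Write $\bar\omega=(\iota,-\sigma)$, so that $F_{\bar\omega}=-F_\omega$. Outside a set of probability $\vartheta\le2e^{-n/800}$, there are $\omega',\omega''\in\Omega_0$ within distance $n/20$ of $\omega$ and $\bar\omega$ respectively. Then
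\begin{align*}
\tfrac25-2F_\omega={}&\big[\tfrac1{10}-(F_\omega-F_{\omega'})\big]+\big[\tfrac1{10}+(F_{\bar\omega}-F_{\omega''})\big]\\
&+\big[\tfrac1{10}-(F_{\omega'}-G_{\omega'})\big]+\big[\tfrac1{10}+(F_{\omega''}-G_{\omega''})\big]+(G_{\omega''}-G_{\omega'}).
\end{align*}
Each difference on the first line is a sum of at most $n/10$ terms $\pm\chi_{j,i}/n$, and $1\pm\chi_{j,i}=\frac12(1\pm\chi_{j,i})^2$. So the first two brackets lie in $\Sigma(U)$. The second line is within $3\cdot2^{-d}$ of $\Sigma(U)$. Thus $\frac15-F_\omega$ is within $2^{1-d}$ of $\Sigma(U)$.

Apply Lemma \ref{lem:sos} with $s=\lfloor\sqrt{\Delta/8}\rfloor\ge cd^{3/8}$. Its hypothesis holds because $\ell\ln(n+1)\le d^{0.85}\ln d$, so that $2^{1-d}\le\kappa$. But $\ln R\le2d^{0.35}\ln d$ and $n\ge d$, so $72R^24^{-s}+24R\sqrt\vartheta<1$ for large $d$. This contradiction proves \eqref{claim}.

\paragraph{Upper bound}
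Let $k$ be the least even integer with $k\ge2\pi/\varepsilon$. The Fej\'er--Korovkin kernel $\mathcal J(\theta)\propto|\sum_{j=0}^k\sin(\frac{(j+1)\pi}{k+2})e^{\mathrm ij\theta}|^2$, normalised to have mean one, is an even, non-negative trigonometric polynomial of degree $k$. The mean of $\mathcal J(\theta)\cos\theta$ is $\cos\frac\pi{k+2}$. For $l\in[k+2]$, put $\theta_l=2\pi l/(k+2)$ and $t_l=\cos\theta_l$, and define polynomials of degree at most $k$ by
\[
J_l(\cos\theta)=\frac{\mathcal J(\theta-\theta_l)+\mathcal J(\theta+\theta_l)}{2(k+2)} .
\]
Averaging over the $\theta_l$ integrates trigonometric polynomials of degree $k+1$ exactly, and $(\cos\theta-t_l)^2\le2-2\cos(\theta\pm\theta_l)$. Hence, on $[-1,1]$,
\[
J_l\ge0,\qquad\sum_lJ_l=1,\qquad\sum_lJ_l(t)(t-t_l)^2\le\pi^2/k^2 .
\]
By the Markov--Luk\'acs theorem, a polynomial $q$ of degree at most $2j$ that is non-negative on $[-1,1]$ has the form $q_0^2+(1-t^2)q_1^2$, with both terms of degree at most $2j$. If a neuron $(\xi,y)$ has $\|\bar w\|_1=1$, Lemma \ref{lem:basic}(b) gives $\xi^2\le_21$, and so $q(\xi)\in\cC_{2j}$. With $p=\sum_l\phi(t_l)J_l$, this yields
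\[
(y-p(\xi))^2\le_{2k}\sum_lJ_l(\xi)(y-\phi(t_l))^2\le_{2k}\sum_lJ_l(\xi)(\xi-t_l)^2\le_{2k}\pi^2/k^2 .
\]
In the first step the difference is $\sum_l\phi(t_l)^2J_l-p^2$, which is non-negative on $[-1,1]$. The second step is Lemma \ref{lem:basic}(a).

The polynomials $p(\xi_i)$ lie in a space of dimension at most $(d+1)^k$. By Carath\'eodory's theorem, $\sum_ia_ip(\xi_i)=\sum_ia_i'p(\xi_i)$ for some $a'$ with $\|a'\|_1\le1$ and at most $(d+1)^k+1$ non-zero entries. Take $g=\sum_ia_i'z_i$, with $\zeta_i=\xi_i$ on the support of $a'$. Then
\[
f-g=\sum_ia_i(y_i-p(\xi_i))-\sum_ia_i'(z_i-p(\xi_i)),
\]
and Lemma \ref{lem:basic}(b) gives $(f-g)^2\le_{2k}4\pi^2/k^2\le\varepsilon^2$. This proves (b).

\subsection*{Appendix 6: Some remarks about the results}

\paragraph{Sources of the techniques}
The lower bounds are the main contribution. The upper bounds attach certificates to known constructions: Maurey's sampling argument \cite{pisier}, combined with the cross terms of \cite{dtd}, and moment matching, used for compression in \cite{wang}, combined with a polynomial kernel argument as in \cite{ls}. The selection of nearly independent directions in Appendix 2 resembles the lower bound for the Gap-Hamming problem \cite{cr}. Random parities are the standard hard instances for sums of squares \cite{grigoriev,schoenebeck}. The pigeonhole step over short descriptions is in the spirit of \cite{fs}, and the use of sign patterns to handle real weights follows \cite{gj}.

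Lemma \ref{lem:sos} is a size lower bound for SDPs of the kind initiated in \cite{lrs}. Linear programmes for random instances were treated in \cite{bcr}. Exponential SDP bounds have recently been obtained in \cite{openai,kotharilin,indep}, the last of which also uses noise and bounded independence. The lemma does not improve on those rates. It is proved here in the form that is needed, which tolerates exceptional instances.

\paragraph{Other reduced models}
In Theorem \ref{thm:sos}(a), the ReLU structure of $g$ serves only to produce the spaces $U_{g,h}$ and to count them. Consider instead any family of at most $e^{n/1600}$ reduced models, each equipped with a function space $U_g$ of dimension at most $\exp(d^{0.36})$, and accept $\varepsilon\pm(f-g)\in\Sigma(U_g)$ as a certificate. After adding $1$ and the parities to $U_g$, the same proof gives the bound in \eqref{claim} without Lemma \ref{lem:count}. As $f_\omega$ is specified by $n\log_2(2d)$ bits, no such scheme shortens the description of a typical $f_\omega$ by more than a factor of $O(\ln d)$.

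\paragraph{Limitations}
The constants have not been optimised, and they are far too poor to give numerical information about small networks. The lower bounds concern separated, random or worst-case hidden layers, so they leave room for certified reduction of layers whose neurons cluster. Proof systems of a different kind, such as branch-and-bound of unrestricted depth, are not covered.

\end{document}
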